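# Sound rule extraction from regular neural networks: A polylogarithmic cost per rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Sound rule extraction from neural networks tends to produce many long rules. A rule over $n$ inputs takes about $n$ bits to write down, and the classical extraction algorithms put about $n$ questions to the network in order to find it.

In this paper, we show that both costs can be reduced exponentially for regular networks. Suppose that $m$ rules suffice to state when the output is active and when it is not. We prove that $O(m\log^2 n)$ bits then determine the behavior of the network, however long the rules are. Equivalently, only $2^{O(m\log^2 n)}$ monotone Boolean functions have $m$ minimal true and maximal false vectors in total. From this we obtain a sound and complete extraction algorithm that checks $O(\log^2 n)$ candidate *M of N* rules per rule extracted. Both bounds are optimal up to a factor $\log n$. For non-regular networks, $\Theta(n)$ bits per rule are needed.

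We then turn to pedagogical extraction, in which the network is only evaluated on single input vectors. For networks whose behavior is unknown on two adjacent levels of the input lattice, we give a stochastic search that makes $O(\sqrt n\log n)$ evaluations per rule, and we show that $\Omega(\sqrt n/\log n)$ are necessary.

*Keywords:* Rule extraction; Regular networks; *M of N* rules; Monotone Boolean functions; Query complexity

## 1. Introduction

An extracted rule is sound if the network obeys it on every input vector. D'Avila Garcez, Broda and Gabbay [6] argued that no less should be asked of an extraction method. They identified the class of *regular* networks, whose output respects an ordering on the input vectors, and gave a sound and complete algorithm for it. Their experiments produced thousands of rules for small networks. They proposed *M of N* rules and a stochastic search of the input lattice as ways of reducing the cost.

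This raises a basic question: how much knowledge does such a rule set contain? If each long rule carries about $n$ independent bits, then no representation can be much shorter than the list of rules, and no algorithm can find a rule with much fewer than $n$ yes/no questions.

In this paper, we show that regularity excludes this possibility. Let $m$ be the number of rules needed to explain both the activation and the non-activation of an output neuron. Our results are the following.

(i) The rules of a regular network can be encoded in $O(m\log^2 n)$ bits, and $\Omega(m\log n)$ bits are sometimes necessary (Theorem 8 and Proposition 9).

(ii) They can be extracted with $O(m\log^2 n)$ soundness checks of rules that contain a single *1 of N* condition (Theorem 10).

(iii) For non-regular networks, $\Theta(mn)$ bits are needed (Theorem 11).

(iv) If only single input vectors may be queried, the optimal cost per rule for two-level networks is $\sqrt n$, up to a logarithmic factor (Theorems 14 and 17).

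Throughout, we count bits and questions. We make no claim about running time.

Section 2 reviews earlier work, and Section 3 fixes the terminology. Section 4 contains the encoding and the extraction algorithm for regular networks. Section 5 treats non-regular networks, and Section 6 treats pedagogical extraction. Section 7 concludes with the questions left open.

## 2. Related work

Extraction from a regular network amounts to the identification of a monotone Boolean function. Hansel [11] determined the worst-case number of queries in terms of $n$ alone, and Kleitman [13] showed that there are $2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}}$ monotone functions. Neither result benefits from a small rule set.

In terms of $m$, Gainanov's algorithm [10] makes at most $(n+1)m$ queries. Bounds of the same form appear in data mining [1] and in multi-objective optimization [7]. Kurz [14] asked for the best possible number of queries per rule, and placed it between $(1-o(1))\log n$ and $n$ for deterministic algorithms. His lower bound comes from the number $b_m(n)$ of monotone functions with exactly $m$ rules. The only general upper bounds on $b_m(n)$ that we know from the literature are Kleitman's and the bound $2^{(n+1)m}$ obtained by listing the rules. The running time of identification is a separate problem, governed by monotone dualization [3,9].

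*M of N* rules were used for extraction by Towell and Shavlik [16]. Craven and Shavlik [5] cast extraction as learning from an oracle that says whether a proposed rule agrees with the network. Our checks are questions of this kind, that is, subset queries in the sense of Angluin [2].

The following example shows why rules for non-activation matter.

**Example 1.** Let the output be active iff all the inputs in an unknown set $A$ are on. The single rule for activation carries up to $n$ bits. However, there are also $|A|$ rules for non-activation, each with one premise. Once these are known, the undecided vectors are the supersets of $A$, and the least of them gives the long rule for free.

In general there are no short rules to begin with: for the majority function, every rule has about $n/2$ premises. We will look instead for a rule that is short *relative to a longest undecided interval* of the lattice.

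We use several known ideas. Lemma 6 is the sampling argument behind $\varepsilon$-nets [12]. The first half of Lemma 7 is the volume argument of Fredman and Khachiyan [9]. Section 4.2 uses weighted halving [2,15], and Section 6 uses the minimax principle [17]. The new ingredients are the choice of a longest interval in Lemma 7, the construction of Theorem 11, and the potential function of Section 6.2.

## 3. Preliminaries

### 3.1. General

We assume $n\geqslant2$, and write $\log$ for the logarithm to base 2. An input vector is identified with the set $x\subseteq[n]$ of inputs that are on. Its *level* is $|x|$. Its *upper neighbors* are the sets $x+i$ with $i\notin x$, and its *lower neighbors* are the sets $x-i$ with $i\in x$.

Given a Boolean function $f$, we call $x$ *true* if $f(x)=1$ and *false* otherwise. The function is *monotone* if every superset of a true vector is true.

**Definition 2** (*Frontier*). The *frontier* $\partial f$ of a monotone function consists of its minimal true vectors and its maximal false vectors, each labelled with its value. We put $m(f)=|\partial f|$, and denote by $b_m(n)$ the number of monotone functions of $n$ inputs with $m(f)=m$.

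A true frontier vector *covers* its supersets, and a false one covers its subsets. For $D\subseteq\partial f$, the set of vectors covered by no member of $D$ is denoted by $K(D)$. These vectors are called *undecided*.

**Proposition 3.** *Let $f$ be monotone and $D\subseteq\partial f$.*

(a) *A vector is in $\partial f$ iff all its lower neighbors are false and all its upper neighbors are true.*

(b) *$K(D)$ contains $\partial f\setminus D$, and is empty iff $D=\partial f$.*

**Proof.** A frontier vector satisfies the condition in (a) by extremality and monotonicity. A vector satisfying it is minimal true or maximal false, according to its own value. For (b), every vector is covered by some frontier vector, and a frontier vector is covered only by itself. □

### 3.2. Neural networks

We use the single hidden layer networks of [6], with inputs in $\{-1,1\}$ and the bipolar sigmoid activation function $h$. Fix an output neuron $o$, and let $f(x)=1$ iff $x$ activates $o$. If the network is regular, then $f$ is monotone after some of the inputs are replaced by their default negations [6, Section 4.2]. We assume that this has been done.

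A *rule* has a conjunction of literals as its body, and either $o$ or $\sim o$ as its head. It is *sound* if every vector satisfying the body gives the output stated in the head. A *full rule set* is a set of sound rules such that every vector satisfies some body.

For monotone $f$, the frontier gives a full rule set. A true member $t$ gives "if all inputs in $t$ are on, then $o$". A false member $u$ gives "if all inputs outside $u$ are off, then $\sim o$".

No full rule set is smaller. Indeed, if a minimal true vector $t$ satisfies a sound rule, then the positive premises form a true subset of $t$, which must equal $t$. Dually, a rule is satisfied by at most one maximal false vector. Hence $m(f)$ is the least size of a full rule set.

**Proposition 4.** *Every Boolean function is computed by a network, and every monotone function by a regular one.*

**Proof.** Take $r$ sound rules with head $o$ that account for all true vectors. For a rule with $s$ premises, let $\sigma$ be the sum of the $\pm1$ values of the premises, and create a hidden neuron $h(W(\sigma-s+1))$. As $W\to\infty$, its activation tends to $1$ if the body holds and to $-1$ otherwise.

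Let the output be $h(W(\Sigma+r-1))$, where $\Sigma$ is the sum of the hidden activations. For large $W$, this network computes $f$. If $f$ is monotone, no negated premises are needed, and the zero weights can be replaced by small positive ones. □

**Definition 5** (*Queries and checks*). A *query* asks for one value $f(x)$. A *check* is either a query or a question of one of the following forms:

(a) Is $x+i$ true for every $i\in B$? Here $B\subseteq[n]\setminus x$.

(b) Is $x-i$ false for every $i\in B$? Here $B\subseteq x$.

For a regular network, a query tests the soundness of a conjunctive rule. A check of form (a) tests the soundness of the rule $x\wedge 1(B)\to o$, where $1(B)$ means "at least one of $B$". Rules of this shape appear in [6, Table 4]. Form (b) is the corresponding test for a rule with head $\sim o$.

An extraction algorithm is *sound and complete* if it always returns $\partial f$.

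## 4. Regular networks

### 4.1. Encoding the rule set

We will transmit the frontier one vector at a time. A small part of it, the *seed*, is written out in full. Its purpose is to ensure that few frontier vectors cover any vector that remains undecided. Put
$$R=n(n+1),\qquad d=\lfloor\log(2R)\rfloor .$$

**Lemma 6** (Seed). *Let $m(f)=m$. There is a set $D_0\subseteq\partial f$ with $|D_0|\leqslant 2m/n$ such that each vector of $K(D_0)$ is covered by fewer than $R$ members of $\partial f$.*

**Proof.** Put each frontier vector into $D_0$ independently with probability $1/n$. A vector covered by at least $R$ members of $\partial f$ remains undecided with probability at most $(1-1/n)^R\leqslant e^{-(n+1)}$. The probability that some such vector remains undecided is therefore at most $2^ne^{-(n+1)}<1/2$. By Markov's inequality, $|D_0|>2m/n$ with probability at most $1/2$. Some outcome avoids both events. □

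A *longest undecided interval* for $D$ is a pair $p\subseteq q$ of vectors in $K(D)$ with $|q|-|p|$ as large as possible. It can be found from $D$ alone. The next lemma says that a new frontier vector always lies close to one of its ends.

**Lemma 7** (Longest interval). *Let $D_0\subseteq D\subsetneq\partial f$, and let $p\subseteq q$ be a longest undecided interval for $D$. Then $\partial f\setminus D$ contains either a true vector $t$ with*
$$|p\setminus t|\leqslant|t\setminus p|\leqslant d,$$
*or a false vector $u$ with*
$$|u\setminus q|\leqslant|q\setminus u|\leqslant d.$$

**Proof.** Choose $z$ uniformly among the vectors with $p\subseteq z\subseteq q$.

A true frontier vector $t$ can cover $z$ only if it covers $q$. In that case it covers $z$ with probability $2^{-|t\setminus p|}$. A false frontier vector $u$ can cover $z$ only if it covers $p$. In that case it covers $z$ with probability $2^{-|q\setminus u|}$.

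Since $p,q\in K(D)\subseteq K(D_0)$, there are fewer than $2R$ such frontier vectors, and none of them is in $D$. The vector $z$ is always covered, so one of them covers it with probability at least $1/(2R)$.

Suppose that this is a true vector $t$. Then $|t\setminus p|\leqslant d$. By Proposition 3(b), $t$ is itself undecided, and $t\subseteq q$. The choice of the interval gives $|q|-|t|\leqslant|q|-|p|$. Hence $|p|\leqslant|t|$, which is the same as $|p\setminus t|\leqslant|t\setminus p|$.

Suppose instead that it is a false vector $u$. Then $|q\setminus u|\leqslant d$, the vector $u$ is undecided, and $p\subseteq u$. The choice of the interval gives $|u|\leqslant|q|$, and so $|u\setminus q|\leqslant|q\setminus u|$. □

Notice that the volume argument only limits the inputs that must be added to $p$. It is the maximality of the interval that limits the inputs that must be removed.

We can now state the encoding.

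**Encoding algorithm for regular networks**

1. Write out a seed $D_0$ as in Lemma 6, and set $D:=D_0$.
2. While $K(D)\neq\emptyset$, do:
   - (a) Take the lexicographically first longest undecided interval $p\subseteq q$.
   - (b) Choose a frontier vector as in Lemma 7, and write its value.
   - (c) Write the inputs to be added to and removed from $p$ (if the value is true) or $q$ (if it is false) in order to obtain this vector.
   - (d) Add the vector to $D$.

**Theorem 8** (Main theorem). *Let $\lambda=\log(n+1)$. For all $n\geqslant2$ and $m\geqslant1$,*
$$\log b_m(n)\leqslant m\,(4\lambda^2+2\lambda+5)$$
*whenever $b_m(n)>0$. Thus a regular network with a full set of $m$ rules has its input-output behavior determined by $O(m\log^2 n)$ bits.*

**Proof.** A decoder who knows $D$ can repeat step 2(a), and so recover the next frontier vector from what was written. By Proposition 3(b), the process stops exactly when $D=\partial f$. The record therefore determines $f$, and it remains to count the records.

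A seed is described by $\lfloor 2m/n\rfloor$ entries, each a labelled vector or a blank. The number of seeds is at most $(2^{n+1}+1)^{2m/n}\leqslant2^{4m}$.

Given the seed, there are exactly $m-|D_0|\leqslant m$ iterations. Each writes one value and two sets of at most $d$ inputs, for which there are at most $2(n+1)^{2d}$ possibilities. Hence $\log b_m(n)\leqslant 4m+m(1+2d\lambda)$. Finally, $d\leqslant2\lambda+1$. □

**Remark.** The false vectors of a monotone function form a simplicial complex. Theorem 8 thus also bounds the number of simplicial complexes on $[n]$ that have $m$ facets and minimal non-faces in total.

The bound is optimal up to a factor $\log n$.

**Proposition 9.** *For large $n$ and $4\leqslant m\leqslant2^{n/2}$, at least $(n/4)^{m/8}$ monotone functions have $m(f)\leqslant m$.*

**Proof.** Let $k$ be the largest integer with $4\binom{k}{\lfloor k/2\rfloor}\leqslant m$, and put $j=\lfloor k/2\rfloor$. Consecutive central binomial coefficients differ by a factor of at most 2, so $\binom kj\geqslant m/8$. Since $\binom kj\geqslant2^k/(k+1)$, we have $k\leqslant3n/4$ for large $n$.

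Let $\sigma$ assign an input outside $[k]$ to each $j$-element subset of $[k]$. For a vector $x$, write $s=x\cap[k]$. Declare $x$ true iff $|s|>j$, or $|s|=j$ and $\sigma(s)\in x$. This defines a monotone function, and different maps $\sigma$ give different functions.

A minimal true vector is either a $(j+1)$-element subset of $[k]$ or a set $s+\sigma(s)$. A maximal false vector is either a $(j-1)$-element subset of $[k]$ together with all inputs outside $[k]$, or a $j$-element subset $s$ together with all those inputs except $\sigma(s)$. The frontier therefore has at most $4\binom kj\leqslant m$ members. There are at least $(n/4)^{m/8}$ maps $\sigma$. □

### 4.2. The extraction algorithm

A short description does not by itself give a cheap extraction, because the available questions may all be uninformative. We now show that this cannot happen when *1 of N* conditions may be checked.

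Give each monotone function $g$ the weight
$$\mu(g)=\frac{2^{-m(g)}}{b_{m(g)}(n)}.$$
The total weight is at most 1. A *candidate* is a monotone function consistent with the answers received so far. A check is *balanced* if the candidates answering "yes" carry a fraction in $[1/3,2/3]$ of the weight of all candidates. A check that is not balanced has a *dominant* answer, whose fraction exceeds $2/3$.

**Extraction algorithm for regular networks**

1. Set $D:=\emptyset$.
2. While $K(D)\neq\emptyset$, do:
   - (a) If some check is balanced, ask it and start the next iteration.
   - (b) Otherwise, let $f^*(x)$ be the dominant answer to the query $x$, and choose $w\in\partial f^*\setminus D$.
   - (c) Query $w$. If $f^*(w)=1$, check whether all lower neighbors of $w$ are false. If $f^*(w)=0$, check whether all its upper neighbors are true.
   - (d) If both answers agree with $f^*$, add $w$ to $D$.
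3. Return $D$.

**Theorem 10.** *The extraction algorithm is sound and complete. On a regular network with $m(f)=m$, it makes at most $6m+4\log b_m(n)=O(m\log^2 n)$ checks.*

**Proof.** Every vector added to $D$ is, by the answers in step (c), a frontier vector of every remaining candidate. In particular $D\subseteq\partial f$, and $D=\partial f$ on termination.

Consider step (b). The function $f^*$ is a weighted majority of monotone functions, and so is monotone. All candidates agree on each member of $D$ and on its neighbors. By Proposition 3(a), $D\subseteq\partial f^*$. Since $K(D)\ne\emptyset$, a vector $w\in\partial f^*\setminus D$ exists.

We claim that the dominant answer to the check in step (c) is "yes". By duality, assume $f^*(w)=1$, and let $w=\{i_1,\dots,i_r\}$. Let $y_s$ be the weight fraction of the candidates for which $w-i_1,\dots,w-i_s$ are all false. Then $y_0=1$. Since $f^*(w-i_s)=0$, we have $y_s>y_{s-1}-1/3$. As no check is balanced, no $y_s$ lies in $[1/3,2/3]$. By induction, every $y_s$ exceeds $2/3$, which proves the claim.

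It follows that each iteration either enlarges $D$ or multiplies the weight of the candidates by at most $2/3$. This weight never falls below $\mu(f)$, and an iteration makes at most two checks. The total is at most
$$2m+2\log_{3/2}\bigl(2^mb_m(n)\bigr)\leqslant6m+4\log b_m(n).$$
Theorem 8 completes the proof. □

The algorithm does not need to know $m$. By Proposition 9, any method based on yes/no questions needs $\Omega(m\log n)$ of them in the worst case, for $4\leqslant m\leqslant2^{n/2}$.

## 5. Non-regular networks

Theorem 8 has two hypotheses: the rules account for both outcomes, and the network is regular. The first is clearly needed. Any $m$ vectors of the middle level can serve as the minimal true vectors of a function, which gives $2^{\Omega(mn)}$ functions for $m\leqslant2^{n/2}$.

One might hope that the first hypothesis suffices. For instance, the leaves of a decision tree form a full rule set, and a tree with $m$ leaves is described by $O(m\log n)$ bits. The next result shows that regularity is essential.

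**Theorem 11.** *For large $n$ and $n^3\leqslant m\leqslant2^{n/2}$, the number of Boolean functions with a full set of at most $m$ rules is $2^{\Theta(mn)}$. Moreover, these functions realize every labelling of some set of $\Omega(mn)$ vectors.*

**Proof.** There are $2\cdot3^n$ consistent rules, which gives the upper bound.

For the lower bound, let $k=\lfloor n/4\rfloor$, and let $2^s$ be the largest power of two not exceeding $m/(4k)$. Then $s\leqslant n/2$. Take disjoint blocks $a$, $b$ and $c$ of $k$, $k$ and $s$ inputs, and ignore any other inputs. Write $e_i$ for the state of a block in which only its $i$th input is on, and call such a state a *unit*.

For each state of $c$, choose an arbitrary $k\times k$ Boolean matrix $M_c$. Define
$$f(a,b,c)=\begin{cases}1&\text{if $a$ is not a unit},\\ 0&\text{if $a$ is a unit and $b$ is not},\\ M_c[i,j]&\text{if $a=e_i$ and $b=e_j$}.\end{cases}$$

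A block fails to be a unit iff all its inputs are off or some two are on. The first two cases are therefore expressed by $(k+1)\bigl(1+\binom k2\bigr)\leqslant m/2$ sound rules. For each state of $c$, add the following rules, whose bodies also specify that state.

- For each $j$: if $b=e_j$, and $a_i$ is off for every $i$ with $M_c[i,j]=0$, then $o$.
- For each $i$: if $a=e_i$, and $b_j$ is off for every $j$ with $M_c[i,j]=1$, then $\sim o$.

A rule of the first kind is sound: either $a$ is not a unit, or $a=e_i$ with $M_c[i,j]=1$. A rule of the second kind is sound: either $b$ is not a unit, or $b=e_j$ with $M_c[i,j]=0$. Every vector $(e_i,e_j,c)$ satisfies one of these rules, and there are $2k2^s\leqslant m/2$ of them.

We thus have a full set of at most $m$ rules. The values at the $k^22^s\geqslant km/8$ vectors $(e_i,e_j,c)$ were arbitrary. □

By Proposition 4, all these functions are computed by networks. The same contrast appears when rules are extracted from random examples, and fidelity is required instead of soundness.

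**Corollary 12.** *Consider networks with a full set of at most $m$ rules, and examples drawn from an unknown distribution. To reach fidelity $1-\varepsilon$ with probability $1-\delta$,*
$$O\bigl((m\log^2 n+\log(1/\delta))/\varepsilon\bigr)$$
*examples suffice for regular networks. For general networks, $\Omega(mn/\varepsilon)$ are necessary in the range of Theorem 11, when $\varepsilon\leqslant1/8$ and $\delta\leqslant1/100$.*

**Proof.** For a target in a finite class $\mathcal C$, any member of $\mathcal C$ consistent with $\varepsilon^{-1}\ln(|\mathcal C|/\delta)$ examples has error at most $\varepsilon$ with probability at least $1-\delta$ [4]. A class that realizes every labelling of $v\geqslant2$ points requires $\Omega(v/\varepsilon)$ examples for the stated $\varepsilon$ and $\delta$ [8]. Apply Theorems 8 and 11. □

## 6. Pedagogical extraction

We now return to regular networks and allow queries only. Algorithms may toss coins, but must always be sound and complete. In this section, $n$ is sufficiently large.

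**Definition 13** (*Two-level networks*). A regular network is *two-level at $k$* if every vector below level $k$ is false and every vector above level $k+1$ is true. The value of $k$ is known to the algorithm.

Let $V$ consist of levels $k$ and $k+1$. Let $J$ be the set of *exceptions*, namely the true vectors of level $k$ and the false vectors of level $k+1$. Extraction is equivalent to finding $J$.

By monotonicity, no two exceptions are neighbors. By Proposition 3(a), the set $\Phi=\partial f\cap V$ consists of the vectors of $V$ with no neighbor in $J$. Consequently,
$$J\subseteq\Phi,\qquad |V|\leqslant(n+1)|\Phi|. \tag{1}$$

### 6.1. A lower bound

**Theorem 14.** *Let $k=\lfloor n/2\rfloor$. Every pedagogical algorithm makes an expected number of $\Omega(m(f)\sqrt n/\log n)$ queries on some network that is two-level at $k$.*

**Proof.** Put $N=\binom nk$, $\ell=\ln k$ and $L=\ell-\ln\ell$. Define $\rho$ by $(1-\rho)^k=\ell/k$, that is, $\rho=1-e^{-L/k}$. For large $k$,
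$$(L-1)/k\leqslant\rho\leqslant \ell/k.$$

Form a set $X$ by taking each vector of level $k$ independently with probability $\rho$. Declare $x$ true iff it contains a member of $X$ or $|x|\geqslant k+2$. Then $J=X\cup Y$, where $Y$ is the set of vectors of level $k+1$ containing no member of $X$. Both $\mathbb E|X|$ and $\mathbb E|Y|$ are at most $N\ell/k$.

We first bound the rest of the frontier.

- Consider a vector of level $k$ outside $X$. It has at least $k$ upper neighbors. Each belongs to $Y$ with probability $\ell/k$, and these events are independent, since they depend on disjoint sets of vectors. The vector is therefore in the frontier with probability at most $(1-\ell/k)^k\leqslant1/k$.
- A frontier vector of level $k+2$ contains no member of $X$. This has probability at most $(\ell/k)^{k/2}$.
- A frontier vector of level $k-1$ has all its upper neighbors in $X$. This has probability at most $\rho^k$.

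There are no other frontier vectors outside $J$, and each level has at most $N$ members. Hence $\mathbb E\,m(f)\leqslant3N\ell/k$.

Now fix a deterministic algorithm that never repeats a query. Let $Q$ be its number of queries and $S\leqslant|J|$ the number that hit an exception. Put $r=e\ell/\sqrt k\leqslant1/2$, and give each leaf of its decision tree the weight $r^S(1-r)^{Q-S}$. These weights sum to at most 1, and different sets $X$ reach different leaves. By Gibbs' inequality, the entropy of $X$, in natural units, satisfies
$$H(X)\leqslant \mathbb E S\,\ln\frac1r+\mathbb E Q\,\ln\frac1{1-r}\leqslant\frac Nk\bigl(\ell^2-2\ell\ln\ell-2\ell\bigr)+2r\,\mathbb EQ.$$
On the other hand,
$$H(X)\geqslant N\rho\ln\frac1\rho\geqslant\frac Nk(L-1)L\geqslant\frac Nk\bigl(\ell^2-2\ell\ln\ell-\ell\bigr).$$
It follows that
$$\mathbb EQ\geqslant\frac{N}{2e\sqrt k}\geqslant\frac{\sqrt k}{6e\ell}\,\mathbb E\,m(f).$$
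Averaging over coin tosses extends this to stochastic algorithms. Some $f$ attains the ratio, and Proposition 4 turns it into a network. □

Together with Theorem 10, this shows that *1 of N* conditions reduce the worst-case number of checks per rule exponentially, from $\Omega(\sqrt n/\log n)$ to $O(\log^2 n)$.

### 6.2. A stochastic search

For the moment, assume that $f$ is drawn from a known distribution on two-level networks. This assumption will be removed in Theorem 17.

Call $v\in V$ *alive* as long as no neighbor of $v$ has been queried and found to be an exception. A vector that is no longer alive is not an exception, and need not be queried. A *cell of depth $j$* is the set of vectors with given values of the first $j$ inputs. Put
$$\varepsilon=\frac1{\ln n}\leqslant\frac14,\qquad\theta=\frac12-\varepsilon,\qquad\gamma=\frac{\ln^2 n}{n}.$$

The search starts by visiting the cell of depth 0.

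**Stochastic search for two-level networks: visit to a cell of depth $j$**

1. While some unqueried vector of $V$ is an exception with conditional probability at least $\varepsilon$, given the answers so far, query it.
2. If $j=n$, the cell is a single vector. Query it if it belongs to $V$, is alive and has not been queried.
3. If $j<n$, split the cell according to input $j+1$. Visit the two halves in an order decided by a fresh fair coin.

Step 1 is skipped if the answers so far have probability zero. Exceptions are always alive. Hence, when the visit to a cell ends, all exceptions in that cell have been found. The search is therefore correct on every two-level network.

For $v\in V$, let $\tau_j$ be the moment at which step 1 ends in the cell of depth $j$ containing $v$. Let $B_j$ be the event that no neighbor of $v$ across an input $i>j$ is an exception. Let $g_j$ be the conditional probability of $B_j$ given the history at time $\tau_j$, and define
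$$\psi_j(v)=\begin{cases}(g_j+\gamma)^\theta&\text{if $v$ is alive at time }\tau_j,\\0&\text{otherwise.}\end{cases}$$
The event $B_0$ says that $v\in\Phi$, and $B_n$ is certain. In particular, $\psi_n(v)\geqslant1$ whenever $v$ is queried in step 2.

We also need to measure how fast evidence about a vector $w\in V$ accumulates. Consider the cell of depth $j-1$ containing $w$. If $w$ lies in the half visited second, let $\beta$ and $\beta'$ be the conditional probabilities of $w\in J$ just before and just after the visit to the other half, and put
$$\Delta_j(w)=\max\{0,\ \beta'-(1+\varepsilon)\beta\}.$$
Put $\Delta_j(w)=0$ if $w$ lies in the half visited first, or if $w\notin V$.

**Lemma 15.** *Let $w$ be the neighbor of $v\in V$ across input $j$. Then*
$$\mathbb E\,\psi_j(v)\leqslant\mathbb E\,\psi_{j-1}(v)+\gamma^{\theta-1}\,\mathbb E\,\Delta_j(w).$$

**Proof.** Condition on the history at time $\tau_{j-1}$. We may assume that $v$ is alive. Write
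$$\beta=\Pr(w\in J),\qquad g^+=\Pr(B_j),\qquad g=g_{j-1}=\Pr(B_j,\ w\notin J).$$
Since $v$ is alive and step 1 has ended, $\beta<\varepsilon$. The next coin is independent of $f$, and does not change these probabilities.

*Case 1: the half containing $w$ is visited first.* At time $\tau_j$ it is known whether $w\in J$, and if so, $v$ is no longer alive. Given $w\notin J$, the expectation of $g_j$ is $g/(1-\beta)$. By Jensen's inequality, the expectation of $\psi_j(v)$ in this case is at most
$$(1-\beta)\Bigl(\frac g{1-\beta}+\gamma\Bigr)^\theta\leqslant(1-\beta)^{1-\theta}(g+\gamma)^\theta\leqslant\bigl(1-(1-\theta)\beta\bigr)\psi_{j-1}(v). \tag{2}$$

*Case 2: the half containing $v$ is visited first.* Let $\eta$ be the expectation of $\Delta_j(w)$ in this case. The event $B_j$ concerns only vectors in this half, so it is decided when the visit to the half ends. Therefore
$$g^+-g=\Pr(B_j,\ w\in J)=\mathbb E[\mathbf 1_{B_j}\beta']\leqslant(1+\varepsilon)\beta g^++\eta.$$
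With $\alpha=(1+\varepsilon)\beta\leqslant2\varepsilon$, this gives $g^++\gamma\leqslant(g+\gamma+\eta)/(1-\alpha)$.

By Jensen's inequality, the expectation of $\psi_j(v)$ is at most $(g^++\gamma)^\theta$. By concavity, this is at most
$$(1-\alpha)^{-\theta}\bigl((g+\gamma)^\theta+\theta\gamma^{\theta-1}\eta\bigr).$$
We have $\theta(1-\alpha)^{-\theta}\leqslant1$. Since $2\theta=1-2\varepsilon\leqslant1-\alpha$, we also have
$$(1-\alpha)^{-\theta}\leqslant1+\frac{\theta\alpha}{1-\alpha}\leqslant1+\frac\alpha2\leqslant1+(1-\theta)\beta.$$
The expectation of $\psi_j(v)$ in this case is thus at most
$$\bigl(1+(1-\theta)\beta\bigr)\psi_{j-1}(v)+\gamma^{\theta-1}\eta. \tag{3}$$

Each case has probability $1/2$, and the conditional expectation of $\Delta_j(w)$ is $\eta/2$. Averaging (2) and (3) proves the lemma. □

**Lemma 16.** *Let $w\in V$, and let $\pi$ be the initial probability that $w\in J$. Then*
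$$\sum_{j=1}^n\mathbb E\,\Delta_j(w)\leqslant\frac{\pi\ln(1/\pi)}{\ln(1+\varepsilon)}.$$

**Proof.** The function $r\ln r-r+1$ is nonnegative and convex, with slope $\ln(1+\varepsilon)$ at $r=1+\varepsilon$. Taking $r=\beta'/\beta$, we obtain
$$\ln(1+\varepsilon)\max\{0,\beta'-(1+\varepsilon)\beta\}\leqslant\beta'\ln(\beta'/\beta)-\beta'+\beta.$$
(If $\beta=0$, then $\beta'=0$ almost surely, and we read both sides as zero.)

Let $P$ be the conditional probability of $w\in J$ as the search proceeds. It is a martingale. The conditional expectation of the right-hand side above is therefore $\mathbb E[\beta'\ln\beta']-\beta\ln\beta$, which is the expected increase of $P\ln P$ during the visit in question.

For different $j$, these are visits to disjoint cells, and they occupy disjoint periods of time. The process $P\ln P$ is a submartingale that starts at $\pi\ln\pi$ and never exceeds zero. Its expected increases over these periods sum to at most $\pi\ln(1/\pi)$. □

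**Theorem 17.** *For every $k$, there is a sound and complete stochastic algorithm that makes an expected number of $O(m(f)\sqrt n\log n)$ queries on every network that is two-level at $k$.*

**Proof.** First fix a distribution on $f$, and put $M=\mathbb E|\Phi|$. By (1), $\mathbb E|J|\leqslant M$ and $|V|\leqslant(n+1)M$.

Each query in step 1 finds a new exception with conditional probability at least $\varepsilon$. The expected number of these queries is thus at most $M/\varepsilon=M\ln n$.

The expected number of queries in step 2 is at most $\sum_v\mathbb E\,\psi_n(v)$. Writing $\pi_w=\Pr(w\in J)$, Lemmas 15 and 16 bound this by
$$\sum_{v\in V}\mathbb E\,\psi_0(v)+\frac{\gamma^{\theta-1}}{\ln(1+\varepsilon)}\sum_{w\in V}\pi_w\ln\frac1{\pi_w}. \tag{4}$$

By concavity, and since $n^\varepsilon=e$, the first sum is at most
$$|V|^{1-\theta}(M+\gamma|V|)^\theta\leqslant M(n+1)^{1/2+\varepsilon}\bigl(1+\gamma(n+1)\bigr)^{1/2}=O(M\sqrt n\log n).$$

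For the second sum, use $\pi\ln(1/\pi)\leqslant\pi\ln(n+1)+1/(n+1)$. This bounds it by $M(\ln(n+1)+1)$. Its coefficient in (4) is $O(\sqrt n)$, because $\gamma^{\theta-1}\leqslant e\sqrt n/\ln n$ and $1/\ln(1+\varepsilon)=O(\log n)$.

Hence there is an absolute constant $C$ such that, for every distribution on $f$, some algorithm has a number of queries $Q$ with
$$\mathbb E\bigl[Q-C\,m(f)\sqrt n\log n\bigr]\leqslant0.$$
There are finitely many two-level functions, and finitely many correct deterministic algorithms that do not repeat queries. By the minimax theorem, a single distribution on these algorithms satisfies the inequality for every $f$. □

## 7. Conclusion

The sound rules of a regular network may be long, but they are far from independent. Once a small seed is known, the next rule can always be found within $O(\log n)$ changes of an end of a longest undecided interval. A full rule set therefore holds only $O(\log^2 n)$ bits per rule, and can be extracted with as many checks of *M of N* rules. Non-regular networks can hold $\Theta(n)$ bits per rule. Regularity, which was introduced in [6] to prune a search, thus also limits how much a rule set of a given size can say.

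Three questions remain open.

1. A factor $\log n$ separates Theorem 8 from Proposition 9. We conjecture that $b_m(n)\leqslant n^{O(m)}$.
2. The lower bound of Theorem 14 applies to regular networks in general, but we have proved the nearly matching upper bound only for two-level networks. We conjecture that $n^{1/2+o(1)}$ queries per rule always suffice.
3. Our algorithms economize on questions and not on computation. Moreover, a check may cost up to $n$ evaluations when no verifier is available to answer it directly. It would be useful to know how much of the saving survives when running time is also bounded.
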